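\documentclass[fleqn]{article}
\usepackage{mathtools, amssymb, geometry, amsthm, enumitem}
\usepackage[authoryear, round]{natbib}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}\newtheorem{example}[lemma]{Example}

\title{On commitment optimal strategies and Nash equilibria\\ in bimatrix games: elementary proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leonardos and Melolidakis proved that in a non-degenerate bimatrix game (a) a pure commitment optimal strategy and the best reply to it form a Nash equilibrium, and (b) the leader's commitment value exceeds his payoff at a completely mixed Nash equilibrium whenever his strategy there is not maximin. They also determined when commitment optimal strategies are Nash equilibrium strategies in $2\times2$ games. We give short, self-contained proofs of these results under their original hypotheses. Statement (b) is obtained from one square linear system and an average, with no appeal to the theory of inducible replies or to properties of equalizing strategies. The $2\times 2$ classification, including the degenerate games, is obtained from a single lemma in place of a case analysis.
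\end{abstract}

\noindent\textbf{Keywords:} Bimatrix Game, Commitment Value, Nash Equilibrium, Maximin Strategy\\[0.1cm]
\textbf{JEL Classification:} C72. \textbf{AMS Subject Classification:} 91A05, 91A65.

\section{Introduction}\label{intro}

The device of letting one player announce a mixed strategy before the other moves goes back to the treatment of zero-sum games by \citet{NM53}. There, the announcement neither helps nor hurts. In a general bimatrix game it may help, and \citet{Ro91} and \citet{DH96} used this to test the robustness of Nash equilibria. \Citet{SZ04,SZ10} found all subgame perfect equilibrium payoffs of the announcing player, the leader.

\Citet{LM16} call the lowest of these payoffs the \emph{commitment value}, and compare the corresponding \emph{commitment optimal} strategies with Nash equilibrium strategies. Their main result consists of the first two statements below (their Propositions 3.4 and 3.6). The third (their Proposition 5.5) has the longest proof in their paper, and we treat it as well.
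\begin{enumerate}[label=(\alph*), itemsep=2pt]
\item In a game that is non-degenerate for the leader, a pure commitment optimal strategy and the best reply to it form a Nash equilibrium.
\item In a non-degenerate game, the commitment value is strictly greater than the leader's payoff at any completely mixed Nash equilibrium in which his strategy is not maximin.
\item In a $2\times2$ game, if some commitment optimal strategy of one player belongs to no Nash equilibrium, then the game is non-degenerate, and the commitment optimal strategies of the other player are exactly his Nash equilibrium strategies.
\end{enumerate}

We derive all three directly from the function which assigns to each commitment the payoff it guarantees against a best-replying follower. For (a) the saving is small: we keep the local argument of the original proof and only remove its appeal to the dimension of best reply regions. For (b), the original proof imports two results. One is a lemma of \citet{Pr11} on equalizing and maximin strategies. The other, from \citet{SZ10}, is that every best reply in a non-degenerate game can be induced, which rests on the full dimension of the non-empty best reply regions. We need neither: we perturb the right hand side of one square linear system and take an average. For (c), the original proof goes through three lemmas. These evaluate the von Stengel--Zamir formula for the commitment value separately for weakly dominated, payoff equivalent, strongly dominated and undominated columns, and in the last case run through five shapes of the set of optimal commitments. We use one lemma, in which the commitment is moved halfway towards a dominant row. The same lemma yields their criterion for the exceptional case in (c) and their comparison of the follower's payoffs. Their results on generalizations of zero-sum games and on the Traveler's Dilemma are a separate matter and are not discussed here.

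Several ingredients are due to others. Selecting a favorable reply by a small change of commitment is the idea behind inducibility in \citet{SZ04,SZ10}. It is applied to completely mixed equilibria by \citet{LM16}, and the incentive to move first at a mixed equilibrium was studied earlier by \citet{DH96}. The link between non-degeneracy and linear independence is standard, see \citet{St02}; the instance we need takes one sentence to prove. Among later works, \citet{Ha25}, extending a theorem of \citet{BDL23}, gives a general condition under which commitment has no value when ties are broken in the leader's favor. His proof combines Kakutani's theorem with the local-to-global step that also underlies (a). \Citet{BWN26} show that, for almost all payoffs, an optimal commitment that is not pure admits a best reply which lowers the leader's payoff. This is close in spirit to (b), but it is not a statement about every non-degenerate game. We know of no other proofs of (b) or (c).

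\subsection{Outline}
Section \ref{definitions} fixes the notation. Statements (a) and (b) are proved in section \ref{general}, and (c) in section \ref{twobytwo}. The only outside theorem used in these two sections is the minimax theorem, and it appears only in section \ref{follower}, on the follower's payoff.

\section{Definitions}\label{definitions}

Let $\Gamma=(A,B)$ be an $m\times n$ bimatrix game. Player I chooses rows and player II chooses columns, $J$ is the set of columns, and $X$ and $Y$ are the simplices of mixed strategies. The payoffs are $\alpha(x,y)=x^TAy$ and $\beta(x,y)=x^TBy$. We write $J(x)$ for the set of pure best replies to $x\in X$, and $NE(X)$, $NE(Y)$ for the sets of strategies that occur in some Nash equilibrium. The payoffs at a Nash equilibrium $(x^N,y^N)$ are denoted by $\alpha^N$ and $\beta^N$. The matrix game values are $v_A=\max_x\min_j\alpha(x,j)$ and $v_B=\max_y\min_i\beta(i,y)$, and $x$ is \emph{maximin} if $\min_j\alpha(x,j)=v_A$. A row \emph{strongly dominates} another if it pays player I strictly more against every $y\in Y$.

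The game is \emph{non-degenerate for player I} if $|J(x)|$ never exceeds the size of the support of $x$. It is \emph{non-degenerate} if the same also holds with the players interchanged. Unless we say otherwise, player I is the leader.

\begin{definition}\label{value}
The payoff guaranteed by a commitment $x\in X$ and the commitment value of player I are, respectively,
\[ g(x):=\min_{j\in J(x)}\alpha(x,j),\qquad \alpha^L:=\sup_{x\in X}g(x). \]
A strategy $x$ is commitment optimal if it is the limit of a sequence $(x_r)$ in $X$ with $g(x_r)\to\alpha^L$. The set of these strategies is denoted by $X^L$, and its counterpart when player II leads by $Y^L$.
\end{definition}

Since $X$ is compact, $X^L\neq\emptyset$. Since $g(x)\ge\min_{j\in J}\alpha(x,j)$, we have $\alpha^L\ge v_A$.

\subsection{Existing results: the formula for the commitment value}

This subsection only confirms that Definition \ref{value} describes the same objects as \citet{LM16}; nothing in it is used later. \Citet{SZ10} show that the leader's lowest subgame perfect equilibrium payoff is $\sup g$, and that it equals
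\begin{equation}\label{formula}
\max_{j\in D}\,\max_{x\in X(j)}g_j(x),\qquad\text{where } g_j(x):=\min_{k\in\mathcal E(j)}\alpha(x,k).
\end{equation}
Here $X(j)=\{x\in X:j\in J(x)\}$, $D$ is the set of those $j$ for which $X(j)$ has non-empty interior in the affine hull of $X$, and $\mathcal E(j)$ is the set of those $k$ with $\beta(\cdot,k)\equiv\beta(\cdot,j)$. The commitment optimal strategies of \citet{LM16} are the $x$ that attain \eqref{formula}.

These are exactly the elements of $X^L$. Indeed, for $j\in D$ we have $g\le g_j$ on $X(j)$. Equality holds on the interior of $X(j)$, because the non-negative affine function $\beta(\cdot,j)-\beta(\cdot,k)$ vanishes at an interior point only if $k\in\mathcal E(j)$. So, by approaching a maximizer in \eqref{formula} from the interior of its region, we see that it lies in $X^L$. Conversely, the closed sets $X(j)$, $j\in D$, cover $X$, as the other regions are nowhere dense. A sequence as in Definition \ref{value} therefore has a subsequence in one such $X(j)$, and its limit $x\in X(j)$ satisfies $g_j(x)\ge\alpha^L$.

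\section{Commitment optimal, Nash equilibrium and maximin strategies}\label{general}

\subsection{Pure commitment optimal strategies}

If $\Gamma$ is non-degenerate for player I, then each row has only one best reply. Statement (a) is therefore a special case of the following.

\begin{proposition}\label{pure}
In any bimatrix game, if $x\in X^L$ and $J(x)=\{j\}$, then $(x,j)$ is a Nash equilibrium.
\end{proposition}
\begin{proof}
Near $x$, the only best reply is still $j$, so $g=\alpha(\cdot,j)$ there. Hence $\alpha(x,j)=\alpha^L$, and $x$ is a local maximizer of the affine function $\alpha(\cdot,j)$ on $X$. It is thus a global maximizer, that is, a best reply to $j$.
\end{proof}

\subsection{Completely mixed Nash equilibria}

For statement (b), we take the equations which say that the follower is indifferent, and replace their zeros by $\epsilon$.

\begin{proposition}\label{mixed}
If $(x^N,y^N)$ is a completely mixed Nash equilibrium of a non-degenerate bimatrix game and $x^N$ is not maximin, then $\alpha^L>\alpha^N$.
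\end{proposition}
\begin{proof}
All columns are best replies to $x^N$ and all rows are best replies to $y^N$, so non-degeneracy gives $m=n$. Fix $j\in J$ and consider the following $n$ linear equations in $x\in\mathbb R^n$:
\begin{equation}\label{system}
\sum_i x_i=1,\qquad \beta(x,j)-\beta(x,k)=\epsilon\quad\text{for all } k\neq j.
\end{equation}
For $\epsilon=0$ the only solution is $x^N$, because a line of solutions through $x^N$ would meet the boundary of $X$ at a strategy that has $n$ pure best replies and uses fewer than $n$ rows. So the system is non-singular, and its solution $x_\epsilon$ tends to $x^N$ as $\epsilon\to0$. For small $\epsilon>0$, the vector $x_\epsilon$ is positive and $J(x_\epsilon)=\{j\}$, whence $\alpha(x_\epsilon,j)=g(x_\epsilon)\le\alpha^L$. In the limit,
\begin{equation}\label{each}
\alpha(x^N,j)\le\alpha^L\quad\text{for every } j\in J.
\end{equation}
As $x^N$ is not maximin, $\alpha(x^N,k)<v_A\le\alpha^L$ for some $k$, so one of these inequalities is strict. Averaging them with the positive weights $y^N_j$ gives $\alpha^N<\alpha^L$.
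\end{proof}

This completes the proof of (a) and (b).

\medskip
\noindent\emph{Note}: Proposition \ref{mixed} remains true if $\Gamma$ is non-degenerate for player I only. Among the strategies $u$ with $J(u)=J$, choose one with minimal support $S$, and consider \eqref{system} in the unknowns $x_i$, $i\in S$, the others being zero. For $\epsilon=0$ the only solution is $u$, since a line of solutions would lead to a smaller support. Thus $|S|\le n$, while $|S|\ge n$ by non-degeneracy for player I. The system is again square and non-singular, and yields $u_\epsilon\in X$ with $J(u_\epsilon)=\{j\}$. Then $j$ is the only best reply to $(1-\lambda)x^N+\lambda u_\epsilon$ for $0<\lambda\le1$. Letting $\lambda\to0$ gives \eqref{each}, and the proof ends as before. Non-degeneracy cannot be dropped altogether.

\begin{example}
Let $A$ be the $2\times2$ identity matrix and let $B=0$. Then $x^N=(\frac13,\frac23)$ and $y^N=(\frac12,\frac12)$ form a completely mixed Nash equilibrium and $x^N$ is not maximin, but $\alpha^L=\alpha^N=\frac12$.
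\end{example}

\section{$2\times2$ bimatrix games}\label{twobytwo}

Let the rows be $s_1,s_2$ and the columns $t_3,t_4$. The follower's best replies are determined by the sign of the affine function
\[ \delta(x):=\beta(x,t_3)-\beta(x,t_4). \]
Rather than compute $X^L$ for each type of game, we ask what follows if some element of $X^L$ lies outside $NE(X)$. No non-degeneracy is assumed.

\begin{lemma}\label{key}
If $\Gamma$ is a $2\times2$ game and $x\in X^L\setminus NE(X)$, then
\begin{enumerate}[label=(\roman*), noitemsep, topsep=2pt]
\item $\delta(x)=0$,
\item one row strongly dominates the other,
\item $\delta(s_1)\,\delta(s_2)<0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Proposition \ref{pure} gives (i). Every $y\in Y$ is then a best reply to $x$, so $x$ is a best reply to no $y$. In particular the two rows never tie, and by continuity one of them, $s$, is strictly better against all $y$. This is (ii), and it also shows that $x\neq s$.

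The midpoint $z=\frac12(x+s)$ is therefore completely mixed, and is strictly better than $x$ against both columns. Choose $j\in J(z)$ with $g(z)=\alpha(z,j)$. If (iii) fails, then $\delta$ does not change sign, and it vanishes at the interior point $z$ only if it vanishes everywhere. So $j$ is a best reply to every strategy, and $g\le\alpha(\cdot,j)$ on $X$. Since $x\in X^L$, we obtain the contradiction
\[ \alpha^L\le\alpha(x,j)<\alpha(z,j)=g(z)\le\alpha^L. \qedhere \]
\end{proof}

Statement (c) follows at once.

\begin{proposition}\label{class}
If $\Gamma$ is a $2\times2$ game and $X^L\not\subseteq NE(X)$, then $\Gamma$ is non-degenerate and $Y^L=NE(Y)$. The same holds with the players interchanged.
\end{proposition}
\begin{proof}
By (ii) and (iii), each pure strategy of either player has only one best reply, which for a $2\times2$ game is non-degeneracy. Let $s$ be the dominant row and $t$ the best reply to it. Player I answers every $y$ with $s$. Hence $(s,t)$ is the only Nash equilibrium, and a commitment to $y$ guarantees player II the payoff $\beta(s,y)$, which is continuous in $y$ and maximal only at $t$. So $Y^L=\{t\}=NE(Y)$.
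\end{proof}

In the form used by \citet[Proposition 5.5]{LM16}: both inclusions $X^L\subseteq NE(X)$ and $Y^L\subseteq NE(Y)$ hold if the game is degenerate for either player; otherwise, either both hold, or one fails and the other is an equality. Their Lemmas 5.1 and 5.3 follow from (iii) and (ii) respectively. It remains to recover the criterion of their Lemma 5.4.

\begin{proposition}\label{criterion}
Let $\Gamma$ be a $2\times2$ game that is non-degenerate for player I. Then $X^L\not\subseteq NE(X)$ if and only if
\begin{enumerate}[label=$(\ell\arabic*)$, noitemsep, topsep=2pt]
\item some row $s$ strongly dominates the other, so that the Nash equilibrium is unique, and
\item $\delta$ has a zero $x^d\in X$, and $\max_j\alpha(x^d,j)\ge\alpha^N$.
\end{enumerate}
In that case $X^L=\{x^d\}$ if the inequality in $(\ell2)$ is strict, and $X^L=\{x^d,s\}$ otherwise.
\end{proposition}
\begin{proof}
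By Lemma \ref{key}, either side of the equivalence provides a dominant row $s$ and a zero $x^d$ of $\delta$, so we assume both. By non-degeneracy, $\delta$ vanishes at neither row, so $x^d$ is its only zero and is interior. As $NE(X)=\{s\}$, part (i) of the lemma gives $\emptyset\neq X^L\subseteq\{s,x^d\}$. Now $g$ is continuous at $s$, with $g(s)=\alpha^N$. Its one-sided limits at $x^d$ are $\alpha(x^d,t_3)$ and $\alpha(x^d,t_4)$, and $g(x^d)$ is the smaller of the two. Hence $\alpha^L$ is the larger of $\alpha^N$ and $\max_j\alpha(x^d,j)$. Moreover, $s\in X^L$ exactly when $\alpha^L$ equals the first number, and $x^d\in X^L$ exactly when it equals the second.
\end{proof}

\subsection{The follower's payoff in the exceptional case}\label{follower}

Against a commitment $x$, the follower receives $b(x):=\max_j\beta(x,j)$. His equilibrium payoffs in the leadership game are the numbers $\beta^F=b(x^L)$, $x^L\in X^L$, when the game is non-degenerate for the leader. The last statement is Proposition 5.8 of \citet{LM16}.

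\begin{proposition}
Let $\Gamma$ be a $2\times2$ game that is non-degenerate for player I and satisfies $(\ell1)$ and $(\ell2)$. Then $\beta^F<\beta^N$ for some $x^L\in X^L$ if and only if $v_B<\beta^N$. If the inequality in $(\ell2)$ is strict, then $\beta^F$ is unique.
\end{proposition}
\begin{proof}
We have $b(s)=\beta^N$ and, by the minimax theorem, $\min_X b=v_B$. The function $b$ is convex, and it is affine on the segment from $s$ to $x^d$, which is a neighborhood of $s$ in $X$. So $s$ fails to minimize $b$ if and only if $b(x^d)<b(s)$. Both assertions now follow from the description of $X^L$ in Proposition \ref{criterion}.
\end{proof}

\end{document}
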